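\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bt}{{\bm{\theta}}}
\newcommand{\e}{\varepsilon}
\newcommand{\hb}{\bar h}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\prune}{\texttt{prune}}

\title{Depth-Adaptive Neural Networks of Optimal Depth:\\ Successive Approximations with Coarsening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The training of a residual network can be posed as an optimal control problem in which layers are time steps. Aghili and Mula proposed to solve this problem by successive approximations on progressively refined meshes. Their convergence theorem does not control the depth, and we show that their iteration can stall at a control which violates Pontryagin's maximum principle. We give a shallow-to-deep algorithm that removes layers as well as inserting them. For smooth activations, with no convexity and no assumption on optimal controls, it produces networks with $O(L)$ layers that satisfy the maximum principle up to $O(L^{-2})$, uniformly in time. If the dynamics has $s$ derivatives in its $m$ weights, the rate is $L^{-\min(2,\,1+2s/m)}$, up to logarithms when $2s=m$. The bound is uniform in the number of samples and in the state dimension, and the exponent is optimal for all $s$ and $m$. For $s\ge1$, a finite search at each level gives convergence to the global minimum at the same rate. For $1\le s<m/2$, this determines the complexity of global training to accuracy $\e$: it is $\exp(\e^{-m/(m+2s)})$, up to a logarithmic factor in the exponent.
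\end{abstract}

\section{Introduction}

\subsection{Context}
A residual network is a time discretization of a controlled differential equation, whose control is the sequence of weights \cite{E17,HR18}. Learning then becomes an optimal control problem, and Pontryagin's Maximum Principle (PMP) provides a necessary condition for optimality. The Method of Successive Approximations (MSA) looks for solutions of the PMP by alternating a forward propagation, a backward propagation and a maximization of the Hamiltonian \cite{CL82}. Li, Chen, Tai and E \cite{LCTE18} introduced a penalized version, E-MSA, for deep learning.

Aghili and Mula \cite{AM20} used this framework to study shallow-to-deep training. Their algorithm, A-MSA, performs the steps of E-MSA within tolerances that tighten along the iterations, so that the network becomes deeper. Their main theorem \cite[Section 6]{AM20} asserts that the cost decreases, that a measure $\lambda_k$ of the size of the $k$-th update tends to zero, and that the iterates form a minimizing sequence.

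Two difficulties remain. First, the last assertion does not follow from the other two, and it fails in general (Proposition \ref{prop:stall}). Second, nothing limits the number of layers. The controls produced by Hamiltonian maximization may oscillate arbitrarily fast, and an optimal control may be irregular or may not exist. One would like an adaptive method to reach each accuracy with no more layers than that accuracy requires.

\subsection{Contribution of the present work}
Suppose that each layer has $m$ weights and that the dynamics has $s\ge 0$ derivatives with respect to them. For $L\ge1$, set
\begin{equation}\label{eq:rate}
r_L=\begin{cases}
L^{-1-2s/m} & \text{if } 2s<m,\\
L^{-2}(2+\log L)^2 & \text{if } 2s=m,\\
L^{-2} & \text{if } 2s>m.
\end{cases}
\end{equation}
Smooth activations, such as the hyperbolic tangent used in \cite{AM20}, belong to the third case. We introduce an MSA with coarsening, called C-MSA, and prove the following.
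\begin{enumerate}
\item \textbf{Convergence with a bound on the depth} (Theorem \ref{th:main}). After $O(r_L^{-2})$ iterations, C-MSA returns a network with at most $2L$ layers that satisfies the unpenalized PMP up to $O(r_L)$, uniformly in time. For smooth activations, accuracy $\e$ therefore takes $O(\e^{-1/2})$ layers and $O(\e^{-2})$ iterations. Propagations and maximizations are inexact, with tolerances fixed in advance.
\item \textbf{Convergence to the global minimum} (Theorem \ref{th:main} and Corollary \ref{cor:gen}). If each level starts with a finite search, the outputs form a minimizing sequence. For $s\ge1$ their excess cost is $O(r_L)$. This yields a bound on the expected loss without the stability and uniqueness hypotheses of \cite[Section 7]{AM20}.
\item \textbf{Optimality} (Theorem \ref{th:lower}). No method achieves a better power of $L$, either for the PMP or for the cost. For $1\le s<m/2$, the work of the global search is also optimal, up to a logarithmic factor in the exponent.
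\end{enumerate}
The main new tool is Lemma \ref{lem:direction}. Among any $L+1$ short layers, there is a way to redistribute time along which the curvature of the cost is at most of order $Lr_L$. A weak concave penalty on the step sizes is then enough to eliminate all but $2L$ layers, and it perturbs the PMP by only $O(r_L)$.

\subsection{Scope, limitations and extensions}
Our constants do not depend on the number of samples. They depend on the state dimension only through $m$ and the bounds assumed on the data. The set of weights may be nonconvex or finite. The results have the following limitations.
\begin{itemize}
\item We take the set of weights compact and the dynamics bounded, which the theorem of \cite{AM20} does not ask for. As in \cite{AM20}, the ReLU activation is excluded, and a routine that approximately maximizes the Hamiltonian is assumed to be available.
\item The search in the global variant is exponentially expensive. Some superpolynomial cost is unavoidable, but our upper and lower bounds for it do not match when $2s>m$.
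\item The algorithm uses two constants from the analysis, and these grow exponentially with the time horizon. We report no numerical experiments.
\end{itemize}

\subsection{Outline of the paper}
Section \ref{sec:setting} fixes the setting and discusses earlier work. Section \ref{sec:pmp} defines the residual of the PMP and shows that A-MSA can stall. The algorithm is described in Section \ref{sec:algo} and analyzed in Section \ref{sec:conv}. Section \ref{sec:gen} accounts for the sampling error, and Section \ref{sec:lower} proves the lower bounds. One expansion of the cost is proved in Appendix \ref{app}.

\section{From deep learning to optimal control}\label{sec:setting}

\subsection{The control problem}
Let $X\subset\R^n$ be the set of inputs, $Y$ the set of labels, and $\nu$ a probability measure on $X\times Y$. In training, $\nu$ is the empirical measure $\mu_N$ of $N$ samples, but the analysis holds for any $\nu$. We write $\E$ for the average over $(x,y)\sim\nu$, and $|\cdot|$ for the Euclidean norm and the associated operator norm.

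The weights lie in a nonempty compact set $\Theta\subset B=[-1,1]^m$. A control is a measurable map $\bt:[0,T]\to\Theta$, $t\mapsto\theta_t$. Its state and its cost are
\[
\dot u_t=f(u_t,\theta_t),\quad u_0=x,\qquad
\cJ(\bt)=\E\,\Phi(u_T,y)+\int_0^T R(\theta_t)\,dt ,
\]
and we set $J^*=\inf\cJ$.

Fix an integer $s\ge0$. For $g\in C^s(B)$, let $\|g\|_s$ be the largest supremum norm of a partial derivative of $g$ of order at most $s$. We assume throughout that the following holds for some $K>0$.
\begin{itemize}
\item[(A1)] The loss $\Phi$ is Borel, differentiable in $u\in\R^n$, and satisfies $|\Phi|\le K$ on $X\times Y$. The gradient $\nabla_u\Phi$ is bounded by $K$ and is $K$-Lipschitz in $u$. The regularizer $R$ is continuous and $|R|\le K$.
\item[(A2)] The dynamics $f:\R^n\times B\to\R^n$ is differentiable in $u$. The maps $u\mapsto f(u,\cdot)$ and $u\mapsto\nabla_uf(u,\cdot)$ take values in $C^s(B)$. They are bounded by $K$ and $K$-Lipschitz for the norm $\|\cdot\|_s$.
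\end{itemize}
For $s=0$ these are the Lipschitz conditions of \cite{LCTE18,AM20}, together with boundedness and continuity in $\theta$. If $X$ and $Y$ are bounded, a cutoff shows that the bounds are needed only on a neighborhood of a ball containing all trajectories. Thus $f(u,\theta)=\tanh(Wu+b)$ with $\theta=(W,b)$ and the square loss is covered for every $s$.

The letter $C$ denotes constants that depend only on $K,T,m,s$. We have $|\cJ|\le C$. We shall also use that $Lr_L$ is nonincreasing, so that
\begin{equation}\label{eq:rprop}
L^{-2}\le r_L\le 4/L,\qquad r_{2L}\le r_L/2 .
\end{equation}

\subsection{Networks}
A \emph{network} with $D$ layers is a list $(h_\ell,\vartheta_\ell)_{\ell=1}^D$ of lengths $h_\ell\ge0$ with sum $T$ and of weights $\vartheta_\ell\in\Theta$. Its nodes are $t_0=0$ and $t_\ell=h_1+\dots+h_\ell$. We identify it with the control equal to $\vartheta_\ell$ on $[t_{\ell-1},t_\ell)$. A layer of length zero is called \emph{empty}. Section \ref{sec:pred} converts such a list into an explicit residual architecture with $D$ blocks.

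If a sequence of controls converges almost everywhere, then the costs converge, by Gr\"onwall's inequality and dominated convergence. Every control is an almost everywhere limit of networks. Hence $J^*$ is also the infimum of $\cJ$ over networks.

\subsection{Related works}
Rates for penalized MSA and for mirror descent are known under additional convexity-type conditions \cite{KSS21,FL26}. Methods that satisfy the unpenalized maximum principle in the limit are given by Wachsmuth \cite{W24} for an elliptic problem and by Ji and Liu \cite{JL26} for nonconvex stochastic control. In deep learning, \cite{HHK26,KSB26} insert layers according to a posteriori error indicators, and \cite{BCEOS19} learns the step sizes at fixed depth. To our knowledge, none of these works bounds the number of layers that the method needs to solve the PMP to a given accuracy.

Second order discretization estimates are classical under coercivity and regularity of the optimal control \cite{DHV00}. Without such hypotheses, rounding gives first order \cite{SBD12}, and higher orders are known for classes of control-affine systems \cite{V97,KV10}. These results concern the approximation of solutions, values or reachable sets. Dimension-free gaps of order $1/L$ for sums of $L$ terms are obtained by randomization in \cite{BLOPW22}. The exponent $1+2s/m$ corresponds to the square of the approximation rate for shallow networks with smoothly parametrized dictionaries \cite{M96,SX24}.

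Several of our ingredients are borrowed. Coarsening as a way to make a perturbed iteration optimal is due to Cohen, Dahmen and DeVore \cite{CDD01}. Insertion of a mode where the Hamiltonian is largest is standard for switched systems \cite{AWEV08}. Our two descent moves, and the way we count them, follow the conditional gradient methods of \cite{LJ16,TTP22}. Concave penalties were used to obtain shallow networks of finite width in \cite{PP22}. Moving variables until one of them reaches a bound is the rounding device of Beck and Fiala \cite{BF81}.

\section{Pontryagin's Maximum Principle and successive approximations}\label{sec:pmp}

\subsection{The residual of the maximum principle}
The co-state of a control and its averaged Hamiltonian are
\[
\dot p_t=-\nabla_uf(u_t,\theta_t)^\top p_t,\quad p_T=-\nabla_u\Phi(u_T,y),\qquad
\cH_t(\theta)=\E\,[p_t\cdot f(u_t,\theta)]-R(\theta).
\]
For every sample, $|p_t|\le Ke^{KT}$, and $u_t$ and $p_t$ are $C$-Lipschitz in time. We define
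\[
\Res(\bt)=\operatorname*{ess\,sup}_{t\in[0,T]}\Big(\max_{\theta\in\Theta}\cH_t(\theta)-\cH_t(\theta_t)\Big).
\]
For $\nu=\mu_N$, the PMP \cite{PBGM62} states that every optimal control satisfies $\Res(\bt)=0$. The residual of a network can be estimated from its nodes.

\begin{lemma}\label{lem:nodes}
For a network, $H_\ell:=\cH_t(\vartheta_\ell)$ does not depend on $t\in[t_{\ell-1},t_\ell]$. With $H^+=\max_{0\le\ell\le D}\max_{\theta\in\Theta}\cH_{t_\ell}(\theta)$, we have
\[
\Res(\bt)\le H^+-\min_\ell H_\ell+C\max_\ell h_\ell^2 .
\]
\end{lemma}

\begin{proof}
On layer $\ell$,
\[
\frac{d}{dt}\cH_t(\theta)=\E\big[p_t\cdot\big(\nabla_uf(u_t,\theta)f(u_t,\vartheta_\ell)-\nabla_uf(u_t,\vartheta_\ell)f(u_t,\theta)\big)\big].
\]
This derivative vanishes for $\theta=\vartheta_\ell$. For every $\theta$ it is $C$-Lipschitz in $t$. Hence $\cH_t(\theta)$ exceeds its linear interpolant between $t_{\ell-1}$ and $t_\ell$ by at most $Ch_\ell^2$, and this interpolant is at most $H^+$.
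\end{proof}

\subsection{E-MSA and A-MSA}
Given $\bt$ and $\rho>0$, E-MSA takes as its next control a pointwise maximizer $\theta_t^+$ of $\cH_t-\frac\rho2\Delta_t$, where
\[
\Delta_t(\theta)=\E\Big[|f(u_t,\theta)-f(u_t,\theta_t)|^2+\big|\big(\nabla_uf(u_t,\theta)-\nabla_uf(u_t,\theta_t)\big)^\top p_t\big|^2\Big].
\]
A-MSA allows errors in this step, and contains E-MSA as the case without errors. The quantity driven to zero in \cite{AM20} is $\lambda^2=\int_0^T\Delta_t(\theta_t^+)\,dt$. Comparing $\theta_t^+$ with $\theta_t$ in the maximization gives
\begin{equation}\label{eq:lambda}
\lambda^2\le 2T\rho^{-1}\Res(\bt).
\end{equation}
There is no reverse inequality, even for a network with one neuron.

\begin{proposition}\label{prop:stall}
Let $n=1$, $\Theta=[-1,1]^2$, $f(u,(a,b))=\tanh(au+b)$, $R=0$ and $\Phi(u,y)=\log\cosh(u-y)$. There are three samples such that, for every $\rho\ge3$, A-MSA with exact steps never leaves the control $\bt=0$. This control satisfies $\Res(0)>0$ and $\cJ(0)>J^*$.
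\end{proposition}

\begin{proof}
Take the inputs $-1,0,1$, and choose the labels so that $\tanh(y_i-x_i)$ equals $\frac14,-\frac12,\frac14$ respectively. For $\bt=0$ the states are constant, and the co-states are these three numbers. Since $|\tanh''|\le1$,
\[
\cH_t(a,b)=\tfrac1{12}\big(\tanh(b-a)-2\tanh b+\tanh(b+a)\big)\le a^2/12 .
\]
We have $\tanh^2x\ge x^2/5$ on $[0,2]$, and therefore
\[
\Delta_t(a,b)\ge\tfrac13\tanh^2(|a|+|b|)\ge(|a|+|b|)^2/15 .
\]
So $(0,0)$ is the only maximizer of $\cH_t-\frac\rho2\Delta_t$ when $\rho\ge3$. On the other hand, $\cH_t(1,-1)=(2\tanh1-\tanh2)/12>0=\cH_t(0,0)$. The PMP fails, so $\bt=0$ is not optimal.
\end{proof}

\section{C-MSA: Successive Approximations with Coarsening}\label{sec:algo}
The algorithm runs through the levels $L=1,2,4,\dots$ At level $L$ we put $\hb=T/L$, and we call a layer \emph{short} if $0<h_\ell<\hb$. At most $L$ layers have length $\hb$ or more. A network with at most $L$ short layers thus has at most $2L$ nonempty layers.

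Let $\Lambda$ and $A$ be the positive constants of Lemmas \ref{lem:expansion} and \ref{lem:bessel} below. The parameters of level $L$ are
\[
\kappa=2ALr_L,\qquad \tau=\kappa\hb=2ATr_L,\qquad
\delta=\min\Big\{\frac{\hb}{2},\frac{\tau}{8\Lambda}\Big\},\qquad \e_L=\frac{\tau\delta}{16}.
\]
By \eqref{eq:rprop}, both $\tau$ and $\delta$ lie between $r_L/C$ and $Cr_L$. The algorithm works with the penalized cost
\[
\cE_L(\bt)=\cJ(\bt)+\sum_\ell\kappa\, h_\ell(\hb-h_\ell)_+ .
\]
Each term of the sum is a $\tau$-Lipschitz function of $h_\ell\ge0$. For every network,
\begin{equation}\label{eq:pen}
\cJ(\bt)\le\cE_L(\bt)\le\cJ(\bt)+T\tau .
\end{equation}

\subsection{Propagation, maximization and the routine \prune}

\paragraph{Tolerances.}
At level $L$, states and co-states are computed within $1/L$ for every sample, Hamiltonians within $\tau$, and costs within $\e_L$. It suffices to run the forward and backward propagations with a uniform error of order $r_L^2$. Euler substeps inside the layers achieve this at a cost polynomial in $L$. The substeps carry no weights of their own and are not part of the network.

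We write $\hat H_\ell$ for the computed value of $H_\ell$. We also maximize the computed Hamiltonian, to accuracy $\tau$, over all nodes and all weights. This gives a node $t^+$, a weight $\vartheta^+$ and a computed value $\hat H^+$. Altogether,
\begin{equation}\label{eq:tol}
|\hat H_\ell-H_\ell|\le\tau,\qquad |\hat H^+-\cH_{t^+}(\vartheta^+)|\le\tau,\qquad H^+\le\hat H^++2\tau .
\end{equation}

\paragraph{The routine \prune.}
The input is a network with more than $L$ short layers. Select any $L+1$ of them, with indices $\ell_1<\dots<\ell_{L+1}$ and starting times $\sigma_1\le\dots\le\sigma_{L+1}$. Let $\hat u_i,\hat p_i$ be the computed state and co-state at time $\sigma_i$. In the Hilbert space $L^2(\nu;\R^{2n+1})$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, define
\begin{equation}\label{eq:features}
\begin{aligned}
z_i&=(v_i,w_i,1), & v_i&=f(\hat u_i,\vartheta_{\ell_i}),\qquad w_i=\nabla_uf(\hat u_i,\vartheta_{\ell_i})^\top\hat p_i,\\
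a_i&=\beta_iz_i-\tfrac12(w_i,0,0),\quad & \beta_i&=1+\Lambda\big(1+T-\sigma_i+(L+2-i)\hb\big).
\end{aligned}
\end{equation}
For $\xi\in\R^{L+1}$, set
\begin{equation}\label{eq:Q}
G_{ij}=\langle a_{\max(i,j)},z_{\min(i,j)}\rangle,\qquad V\xi=\sum_i\xi_iz_i,\qquad Q(\xi)=\xi^\top G\xi-\|V\xi\|^2 .
\end{equation}
Let $\xi^\circ$ be the vector obtained by subtracting from each entry of $\xi$ the mean of the entries. Lemma \ref{lem:direction} constructs, by linear algebra on matrices of size $L$, a vector $\xi$ such that
\begin{equation}\label{eq:flat}
\xi^\circ\ne0,\qquad Q(\xi)\le\kappa|\xi^\circ|^2 .
\end{equation}
Replace the selected lengths by $h_{\ell_i}+\alpha\xi_i^\circ$, which does not change their sum. The values of $\alpha$ for which they all stay in $[0,\hb]$ form an interval $[\alpha_-,\alpha_+]$ with $\alpha_-<0<\alpha_+$. The routine returns the network given by $\alpha_-$ or by $\alpha_+$, whichever has the smaller computed value of $\cE_L$.

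\subsection{The learning phase}
Algorithm \ref{alg} moves time from layers with a small Hamiltonian to existing or new layers with a large one. It prunes whenever short layers accumulate. An \emph{iteration} is one pass through its inner loop.

The \emph{global variant} begins each level with a search in a finite set $\cD_L$. To define this set, divide $B$ into $L^{2m}$ equal closed cubes. In each cube that meets $\Theta$, choose a point minimizing $R$ on the intersection. Then $\cD_L$ consists of the networks with $2L$ layers, possibly empty, whose weights are among the chosen points and whose nodes are multiples of $T/L^3$. We have
\begin{equation}\label{eq:card}
\#\cD_L\le\big((L^3+1)L^{2m}\big)^{2L}\le\exp(CL\log 2L).
\end{equation}

\begin{algorithm}[ht]
\caption{Learning algorithm: C-MSA}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} any network $\bt$ with one layer.
\For{$L=1,2,4,\dots$}
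\State (Global variant only.) Replace $\bt$ by an element of $\cD_L\cup\{\bt\}$ of least computed cost.
\Loop
\State Delete the empty layers. Bisect layers longer than $2\hb$ until none is left.
\If{there are more than $L$ short layers}
\State $\bt\gets\prune(\bt)$.
\ElsIf{$\max_\ell\hat H_\ell-\min_\ell\hat H_\ell>5\tau$}
\State Choose $\ell$ with least $\hat H_\ell$ and $\ell'$ with greatest $\hat H_{\ell'}$.
\State Transfer the length $\min(\delta,h_\ell)$ from layer $\ell$ to layer $\ell'$.
\ElsIf{$\hat H^+-\max_\ell\hat H_\ell>5\tau$}
\State Insert an empty layer with weight $\vartheta^+$ at the node $t^+$.
\State Transfer the length $\delta$ from a longest layer to the new layer.
\Else
\State \textbf{Output} $\bt^L=\bt$ and go to the next level.
\EndIf
\EndLoop
\EndFor
\end{algorithmic}
\end{algorithm}

An insertion is always feasible. At that point there are at most $2L$ layers, so the longest has length at least $\hb/2\ge\delta$.

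\subsection{Predictions}\label{sec:pred}
An output $\bt^L$ is evaluated at an input $x$ by one explicit midpoint step per layer:
\[
U_0=x,\qquad U_\ell=U_{\ell-1}+h_\ell f\Big(U_{\ell-1}+\frac{h_\ell}2f(U_{\ell-1},\vartheta_\ell),\,\vartheta_\ell\Big).
\]
By (A2), the local error is at most $Ch_\ell^3$. Since $h_\ell\le2T/L$, the final state is within $CL^{-2}$ of $u_T$. All our bounds on the cost of $\bt^L$ therefore hold for this explicit network as well.

\section{A priori convergence of C-MSA}\label{sec:conv}

\paragraph{Dependence of the cost on the lengths.}
The analysis starts from two upper bounds, which are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:expansion}
There is $\Lambda>0$, depending only on $K$ and $T$, with the following property. Let $\bt$ and $\tilde\bt$ be networks with the same weights and with lengths $h_\ell$ and $h_\ell+\zeta_\ell$, empty layers being allowed. Let $H_\ell$ refer to $\bt$.
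\begin{enumerate}
\item[(a)] We have $\cJ(\tilde\bt)-\cJ(\bt)\le-\sum_\ell\zeta_\ell H_\ell+\Lambda\big(\sum_\ell|\zeta_\ell|\big)^2$.
\item[(b)] In the notation of \prune, let $\xi\in\R^{L+1}$. Suppose that $\zeta_{\ell_i}=\xi_i^\circ$, that $\zeta_\ell=0$ for the other layers, and that the selected layers have lengths in $[0,\hb]$ in both networks. Then
\[
\cJ(\tilde\bt)-\cJ(\bt)\le-\sum_\ell\zeta_\ell H_\ell+Q(\xi).
\]
\end{enumerate}
\end{lemma}

\paragraph{A direction of small curvature.}
Smoothness in the weights enters through the next lemma. Its proof uses a standard decomposition into piecewise polynomials.

\begin{lemma}\label{lem:bessel}
There is $A>0$, depending only on $K,T,m,s$, with the following property. If $\phi_1,\dots,\phi_L$ satisfy $\|\sum_i c_i\phi_i\|\le|c|$ for all $c\in\R^L$, then the vectors \eqref{eq:features} satisfy
\[
\sum_{i=1}^L\langle a_i,\phi_i\rangle^2\le AL^2r_L .
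\]
\end{lemma}

\begin{proof}
The hypothesis gives $\|\phi_i\|\le1$ and, by duality,
\begin{equation}\label{eq:bessel}
\sum_i\langle a,\phi_i\rangle^2\le\|a\|^2\qquad\text{for all }a\in L^2(\nu;\R^{2n+1}).
\end{equation}
For a map $g:B\to L^2(\nu;\R^{2n+1})$, define the seminorm $[g]=\big(\sum_i\langle g(\vartheta_{\ell_i}),\phi_i\rangle^2\big)^{1/2}$. We claim that
\begin{equation}\label{eq:single}
[g]\le CL\sqrt{r_L}\qquad\text{if }\|g\|_s\le1\text{ for every sample}.
\end{equation}
We always have $[g]\le\sqrt L\,\sup_B\|g\|$, which proves the claim for $s=0$.

Let $s\ge1$. Partition $B$ into $2^{jm}$ dyadic cubes. On each cube, let $P_j$ be the Taylor polynomial of $g$ of degree $s-1$ at the center, computed sample by sample. Put $P_{-1}=0$. For $j\ge0$, both $g-P_j$ and $P_j-P_{j-1}$ have norm at most $C2^{-js}$ on $B$. On a cube of generation $j$ with center $\theta_0$, write
\[
(P_j-P_{j-1})(\theta)=\sum_{|k|<s}c_k\,\big(2^j(\theta-\theta_0)\big)^k ,
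\]
where $k$ is a multi-index. The monomials are bounded by $1$ on the cube. The equivalence of norms on scalar polynomials of degree less than $s$, applied after taking scalar products with unit vectors, gives $\|c_k\|\le C2^{-js}$. By \eqref{eq:bessel}, the indices $i$ with $\vartheta_{\ell_i}$ in this cube contribute at most $C4^{-js}$ to $[P_j-P_{j-1}]^2$. Summing over the cubes gives $[P_j-P_{j-1}]\le C2^{j(m/2-s)}$.

Choose $j_0$ with $2^{j_0m}\le L<2^{(j_0+1)m}$. Then
\[
[g]\le C\sum_{j=0}^{j_0}2^{j(m/2-s)}+C\sqrt L\,2^{-j_0s}\le CL\sqrt{r_L}
\]
in each of the three cases of \eqref{eq:rate}. This proves \eqref{eq:single}.

Now let $g_i(\theta)$ be the vector $a_i$ with $\vartheta_{\ell_i}$ replaced by $\theta$ in \eqref{eq:features}. The quantities $\hat p_i$ and $\beta_i$ are bounded by $C$. From $i$ to $i+1$, each of $\hat u_i,\hat p_i,\beta_i$ changes by at most $C(\sigma_{i+1}-\sigma_i+1/L)$. By (A2), for every sample,
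\[
\|g_1\|_s\le C,\qquad\|g_{i+1}-g_i\|_s\le C(\sigma_{i+1}-\sigma_i+1/L).
\]
These bounds have sum at most $C$. Since $a_i=g_i(\vartheta_{\ell_i})$ and $g_i=g_1+\sum_{j<i}(g_{j+1}-g_j)$, the triangle inequality and \eqref{eq:single} give
\[
\Big(\sum_{i=1}^L\langle a_i,\phi_i\rangle^2\Big)^{1/2}\le[g_1]+\sum_{j<L}[g_{j+1}-g_j]\le CL\sqrt{r_L}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:direction}
There is $\xi\in\R^{L+1}$ satisfying \eqref{eq:flat}.
\end{lemma}

\begin{proof}
We take $\xi_{L+1}=0$ and restrict $G$, $V$ and $Q$ to the first $L$ coordinates. If $Q$ is not positive definite, any $\xi\ne0$ with $Q(\xi)\le0$ will do, because such a vector is not constant.

Otherwise $G$ is positive definite and $\|V\xi\|^2\le\xi^\top G\xi$ for all $\xi\in\R^L$. Apply the Gram--Schmidt process, for the scalar product defined by $G$, to the canonical basis. This yields $G$-orthonormal vectors $\gamma^1,\dots,\gamma^L$ such that $\gamma^i_j=0$ for $j>i$ and $(G\gamma^i)_j=0$ for $j<i$. The vectors $\phi_i=V\gamma^i$ satisfy the hypothesis of Lemma \ref{lem:bessel}. By the form of $G$ in \eqref{eq:Q},
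\[
1=(\gamma^i)^\top G\gamma^i=\gamma^i_i\,(G\gamma^i)_i=\gamma_i^i\sum_{j\le i}\langle a_i,z_j\rangle\gamma^i_j=\gamma^i_i\,\langle a_i,\phi_i\rangle .
\]
Hence $\sum_i(\gamma_i^i)^{-2}\le AL^2r_L$. Choose $i$ with $(\gamma_i^i)^{-2}\le ALr_L$, and set $\xi=\gamma^i/\gamma_i^i$. Then
\[
Q(\xi)\le\xi^\top G\xi=(\gamma_i^i)^{-2}\le\kappa/2 .
\]
Finally, $\xi_i^\circ-\xi_{L+1}^\circ=1$, so $|\xi^\circ|^2\ge1/2$.
\end{proof}

\begin{lemma}\label{lem:prune}
A call to \prune\ lowers the number of short layers by at least one, and increases $\cE_L$ by at most $2\e_L$. With exact evaluations it does not increase $\cE_L$.
\end{lemma}

\begin{proof}
For $\alpha=\alpha_\pm$, some selected layer has length $0$ or $\hb$, and the other layers of the network cannot become short. This proves the first claim.

On $[\alpha_-,\alpha_+]$ the penalty is a quadratic polynomial in $\alpha$ with leading coefficient $-\kappa|\xi^\circ|^2$. By Lemma \ref{lem:expansion}(b) applied to $\alpha\xi$, and by \eqref{eq:flat}, the change of $\cE_L$ is at most
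\[
c\,\alpha+\alpha^2\big(Q(\xi)-\kappa|\xi^\circ|^2\big)\le c\,\alpha ,
\]
where the real number $c$ does not depend on $\alpha$. This is nonpositive at one of the two endpoints. Comparing computed values instead of exact ones loses at most $2\e_L$.
\end{proof}

The search in the global variant is justified by the following consequence.

\begin{lemma}\label{lem:grid}
\begin{enumerate}
\item[(a)] The infimum of $\cJ$ over networks with at most $2L$ layers is at most $J^*+Cr_L$.
\item[(b)] Let $s\ge1$. Every network with at most $2L$ layers can be rounded to an element of $\cD_L$ so that $u_T$ moves by at most $CL^{-2}$ for every input, and $\int_0^TR(\theta_t)\,dt$ increases by at most $CL^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take any network and apply \prune, with exact evaluations, until at most $L$ short layers remain. By Lemma \ref{lem:prune} and \eqref{eq:pen}, the cost has increased by at most $T\tau$. Now take the infimum over the initial network.

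(b) Round the nodes down to multiples of $T/L^3$. This alters the control on a set of measure at most $2T/L^2$. Then replace each weight by the chosen point of a cube containing it. This changes $f$ by at most $CL^{-2}$ and does not increase $R$. Gr\"onwall's inequality gives the claim.
\end{proof}

\paragraph{Convergence of C-MSA.}
We can now state the main result.

\begin{theorem}\label{th:main}
Assume (A1) and (A2), and run either variant of C-MSA from any network with one layer. Every level $L=1,2,4,\dots$ terminates. Its output $\bt^L$ has at most $2L$ layers and is reached after at most $Cr_L^{-2}$ iterations in total. Moreover:
\begin{enumerate}
\item[(i)] The output satisfies
\[
\Res(\bt^L)\le Cr_L .
\]
\item[(ii)] For all levels $L'\ge L$, we have $\cJ(\bt^{L'})\le\cJ(\bt^L)+Cr_L$. In particular, $\cJ(\bt^L)$ converges.
\item[(iii)] In the global variant, $\cJ(\bt^L)\to J^*$. If $s\ge1$, then
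\[
0\le\cJ(\bt^L)-J^*\le Cr_L .
\]
The searches up to level $L$ use at most $\exp(CL\log2L)$ evaluations of the cost.
\end{enumerate}
The constant $C$ depends only on $K,T,m,s$.
\end{theorem}

\begin{proof}
Fix a level $L$. Deleting empty layers and bisecting layers longer than $2\hb$ change neither the control, nor $\cE_L$, nor the number of short layers.

\emph{Descent.} Consider a transfer of length $\delta'\le\delta$, either to an existing layer or to an inserted one. The computed Hamiltonian of the receiving layer exceeds that of the donor by more than $5\tau$. By \eqref{eq:tol}, the exact difference exceeds $3\tau$. The penalty changes by at most $2\tau\delta'$. By Lemma \ref{lem:expansion}(a), the change of $\cE_L$ is therefore at most
\begin{equation}\label{eq:descent}
-3\tau\delta'+4\Lambda\delta'^2+2\tau\delta'\le-\tau\delta'/2 .
\end{equation}

\emph{Counting.} Call a transfer \emph{complete} if $\delta'=\delta$. A complete transfer creates at most two short layers. An incomplete transfer empties a short layer into a nonempty layer, so it lowers the number of short layers. The same is true of \prune.

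At any moment of the level, let $n_1$ be the number of complete transfers made so far in this level. Let $n_0$ be the number of incomplete transfers and calls to \prune. The inner loop starts from a network $\bt^{\rm in}$ with at most $2L$ layers, so
\[
n_0\le2L+2n_1 .
\]
By \eqref{eq:pen}, \eqref{eq:descent} and Lemma \ref{lem:prune}, the current network satisfies
\begin{equation}\label{eq:level}
\cJ(\bt)\le\cJ(\bt^{\rm in})+T\tau-\frac{n_1\tau\delta}2+2\e_Ln_0
\le\cJ(\bt^{\rm in})+2T\tau-\frac{n_1\tau\delta}4 .
\end{equation}
The second inequality uses $\e_L=\tau\delta/16$ and $L\delta\le T/2$. Since $|\cJ|\le C$, we obtain $n_1\le Cr_L^{-2}$, and then $n_0\le Cr_L^{-2}$ by \eqref{eq:rprop}. So the level terminates. By \eqref{eq:rprop} again, the sum of these bounds over the levels up to $L$ is at most $Cr_L^{-2}$.

\emph{Proof of (i).} The output has at most $L$ short layers, hence at most $2L$ layers, and their lengths are at most $2\hb$. Both tests on the Hamiltonians have failed, so $\hat H^+-\min_\ell\hat H_\ell\le10\tau$. By \eqref{eq:tol}, $H^+-\min_\ell H_\ell\le13\tau$. Lemma \ref{lem:nodes} gives $\Res(\bt^L)\le13\tau+C\hb^2\le Cr_L$.

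\emph{Proof of (ii).} The search, if performed, increases the cost by at most $2\e_L$. With \eqref{eq:level}, this shows that level $L$ increases the cost by at most $Cr_L$. Summing over the levels with \eqref{eq:rprop} gives the inequality. It implies $\limsup\cJ(\bt^L)\le\liminf\cJ(\bt^L)$.

\emph{Proof of (iii).} We have $\cJ(\bt^{\rm in})\le\min_{\cD_L}\cJ+2\e_L$, so \eqref{eq:level} gives
\[
\cJ(\bt^L)\le\min_{\cD_L}\cJ+Cr_L .
\]
The roundings to $\cD_L$ of any fixed network converge to it almost everywhere as $L\to\infty$. Hence $\min_{\cD_L}\cJ\to J^*$. If $s\ge1$, Lemma \ref{lem:grid} gives $\min_{\cD_L}\cJ\le J^*+Cr_L$. The number of evaluations follows from \eqref{eq:card}.
\end{proof}

We add three remarks on this result.
\begin{itemize}
\item By \eqref{eq:lambda}, the quantity studied in \cite{AM20} satisfies $\lambda^2\le Cr_L/\rho$ at $\bt^L$, for every $\rho>0$.
\item The search is unnecessary when the residual controls the excess cost. Suppose, for instance, that $\Phi$ is convex in $u$ and that $f(u,\theta)=Mu+g(\theta)$ on a ball containing all trajectories. Then $\cJ-J^*\le T\Res$, so (i) already gives an excess cost $O(r_L)$ after polynomially many iterations.
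\item The lengths must be adapted for (i) to hold. Take $T=1$, $x=0$, $\Theta=[-1,1]$, $R=0$, $f(u,\theta)=(1,\theta\sin(u_1-\frac13))$ and $\Phi=u_2$, where $u_1,u_2$ are the coordinates of $u$. The defect in the PMP at time $t$ is $|\sin(t-\frac13)|+\theta_t\sin(t-\frac13)$. On the uniform mesh with $L=2^j$ steps, one closed layer contains both times $\frac13\pm\frac1{3L}$. So every network on that mesh has $\Res\ge\sin\frac1{3L}$.
\end{itemize}

\section{Sampling error and the fully continuous problem}\label{sec:gen}
Let the $N$ samples be drawn independently from a distribution $\mu$. We indicate by a subscript the measure used in the cost.

\begin{corollary}\label{cor:gen}
Assume (A1) and (A2) with $s\ge1$, and run the global variant with $\nu=\mu_N$. Fix a level $L$ and $\e>0$. With probability at least $1-2\exp(CL\log2L-N\e^2/C)$,
\[
|\cJ_{\mu_N}(\bt^L)-J^*_\mu|\le\e+Cr_L\qquad\text{and}\qquad\cJ_\mu(\bt^L)-J^*_\mu\le2\e+Cr_L .
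\]
\end{corollary}

\begin{proof}
The terminal losses are bounded by $K+K^2T$. By Hoeffding's inequality and \eqref{eq:card}, we have $|\cJ_{\mu_N}-\cJ_\mu|\le\e$ on $\cD_L$ with the stated probability. The regularizer cancels in this difference. Lemma \ref{lem:grid}(b) therefore gives $|\cJ_{\mu_N}-\cJ_\mu|\le\e+CL^{-2}$ on all networks with at most $2L$ layers. Lemma \ref{lem:grid}(a), applied to both measures, then gives $|J^*_{\mu_N}-J^*_\mu|\le\e+Cr_L$. Both claims follow from these two bounds and Theorem \ref{th:main}(iii).
\end{proof}

The corollary requires neither the existence nor the stability of an optimal control. The price is the term $L\log2L$ in the probability, which we do not claim to be optimal.

\section{Optimality of the rates}\label{sec:lower}
The examples below have $T=1$, $\Theta=B$, $R=0$ and a single sample with $x=0$. The second part of the theorem uses the classical device of hiding a small well in the objective \cite{NY83}.

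\begin{theorem}\label{th:lower}
For all $m\ge1$ and $s\ge0$ there are $K,c,\e_0>0$ such that the following holds within the class of problems satisfying (A1) and (A2).
\begin{enumerate}
\item[(a)] For every $D\ge1$ there is a problem in which every network with at most $D$ layers satisfies
\[
\Res(\bt)\ge\cJ(\bt)-J^*\ge c\,D^{-\min(2,\,1+2s/m)} .
\]
\item[(b)] For every $\e\in(0,\e_0]$ there are a dynamics $f$ and a finite family of losses with the following property. Consider an algorithm, possibly randomized, that knows $f$ and accesses the loss only through at most $k$ evaluations of $(\Phi,\nabla_u\Phi)$. Suppose that, for each loss in the family, it returns a control with $\cJ-J^*\le\e$ with probability at least $1/2$. Then
\[
k\ge\exp\big(c\,\e^{-m/(m+2s)}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The exponent $2$.} Take $n=2$, $f(u,\theta)=(1,\sin^2(\theta^{(1)}-u_1))$ and $\Phi=u_2$, where $\theta^{(1)}$ is the first coordinate of $\theta$. Then $\cJ(\bt)=\int_0^1\sin^2(\theta^{(1)}_t-t)\,dt$ and $J^*=0$. The integrand equals $\max\cH_t-\cH_t(\theta_t)$, so $\Res\ge\cJ$. Since $\sin^2x\ge x^2/5$ for $|x|\le2$, a network with at most $D$ layers has
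\[
\cJ\ge\frac1{60}\sum_\ell h_\ell^3\ge\frac1{60D^2}.
\]

\emph{The exponent $1+2s/m$.} Divide $B$ into $n=q^m$ equal cubes with centers $b_1,\dots,b_n$. Fix $\psi\in C_c^\infty((-1,1)^m)$ with $\psi(0)=1$, and let the $j$-th coordinate of $f$ be
\[
f_j(u,\theta)=q^{-s}\psi\big(q(\theta-b_j)\big).
\]
The supports are disjoint, so (A2) holds with $K$ independent of $q$. For $\omega\in\{0,1\}^n$, the point $y_\omega=q^{-s}\omega/n$ is reachable. Indeed, it suffices to spend time $1/n$ at each $b_j$ with $\omega_j=1$, and the remaining time at a corner of $B$.

Let $q$ be the smallest integer with $n\ge2D$. Take $y=y_{(1,\dots,1)}$ and $\Phi=(1+|u-y|^2)^{1/2}$, so that $J^*=1$. For a network with at most $D$ layers, at least $n/2$ coordinates of $u_T$ vanish. Thus $|u_T-y|^2\ge q^{-2s}/(2n)$, and
\[
\cJ-J^*\ge q^{-2s}/(6n)\ge cD^{-1-2s/m}.
\]
Here the co-state $p$ is constant, and $y$ is an average of values of $f$. By convexity of $\Phi$, we have $\cJ-J^*\le p\cdot(y-u_T)\le\Res$. This proves (a).

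\emph{Proof of (b).} Keep the last dynamics. The Varshamov--Gilbert bound \cite[Lemma 2.9]{T09} states that for $n\ge8$ there is a set $\Omega\subset\{0,1\}^n$ of at least $2^{n/8}$ words with pairwise Hamming distances at least $n/8$. Put $\varrho^2=q^{-2s}/(32n)$. The open balls of radius $\varrho$ around the points $y_\omega$, $\omega\in\Omega$, are then disjoint. The losses
\[
\Phi_\omega(u)=-\varrho^2\big(1-|u-y_\omega|^2/\varrho^2\big)_+^3,\qquad\omega\in\Omega,
\]
satisfy (A1) with an absolute constant, and each has $J^*=-\varrho^2$. Let $q$ be the largest integer with $\varrho^2>\e$, so that $n\ge c\,\e^{-m/(m+2s)}$. An $\e$-optimal control for $\Phi_\omega$ must end in the ball around $y_\omega$.

Fix the random choices of the algorithm, and run it with the answer zero to each of its at most $k$ queries. The query points and the final state of its output meet at most $k+1$ of the balls. For every other $\omega$, the run on $\Phi_\omega$ is identical and fails. Averaging over $\omega$ and over the random choices gives $k+1\ge\frac12\,2^{n/8}$. This proves (b) for small $\e_0$ and $c$.
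\end{proof}

For $1\le s<m/2$, Theorem \ref{th:main}(iii) reaches accuracy $\e$ at a level $L\le C\e^{-m/(m+2s)}$, with at most $\exp\big(C\e^{-m/(m+2s)}\log(1/\e)\big)$ evaluations per sample. This matches (b) up to the logarithm.

\section{Conclusion}
Adding a coarsening step to shallow-to-deep training gives a method that solves the unpenalized maximum principle, uniformly in time, with the optimal relation between accuracy and depth, up to logarithms when $2s=m$. No convexity or regularity of optimal controls is needed, and the bounds do not depend on the number of samples. Convergence to the global minimum holds at the same rate for $s\ge1$ once a search is added, and some superpolynomial amount of work is unavoidable for this in the worst case. The optimal number of iterations for the maximum principle, and the exact cost of global minimization when $2s>m$, remain open.

\appendix
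\section{Proof of Lemma \ref{lem:expansion}}\label{app}
In this appendix, constants depend only on $K$ and $T$. All estimates hold sample by sample until the average $\E$ is taken.

\paragraph{A common time variable.}
Put $\tilde h_\ell=h_\ell+\zeta_\ell$. We use the usual change of time that turns lengths into speeds. Give layer $\ell$ an interval of length $\omega_\ell\ge\max(h_\ell,\tilde h_\ell)$. In case (a), take $\omega_\ell=\max(h_\ell,\tilde h_\ell)$. In case (b), take $\omega_\ell=\hb$ for the selected layers and $\omega_\ell=h_\ell$ for the others. Discard the layers with $\omega_\ell=0$. Placed end to end, the intervals fill $[0,S]$ with $S\le3T$. Primes and integrals below refer to this new variable.

On the interval of layer $\ell$, set $\theta=\vartheta_\ell$, $c=h_\ell/\omega_\ell$, $\tilde c=\tilde h_\ell/\omega_\ell$ and $\eta=\tilde c-c$. Then $c,\tilde c\in[0,1]$. The reparametrized states and co-state satisfy
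\[
u'=c\,v,\qquad p'=-c\,w,\qquad\tilde u'=\tilde c\,f(\tilde u,\theta),
\]
where $v=f(u,\theta)$ and $w=\nabla_uf(u,\theta)^\top p$. The difference $d=\tilde u-u$ starts at zero and solves $d'=\eta v+\tilde c\,(f(\tilde u,\theta)-f(u,\theta))$. By (A2) and the bound on $p$,
\begin{equation}\label{eq:d}
|d'-\eta v|\le K|d|,\qquad\big|(p\cdot d)'-\eta\,p\cdot v-\eta\,w\cdot d\big|\le C|d|^2 .
\end{equation}
By (A1),
\[
\Phi(\tilde u(S),y)-\Phi(u(S),y)\le-p(S)\cdot d(S)+\tfrac K2|d(S)|^2 .
\]
The regularization term changes by $\int\eta R(\theta)$. By Lemma \ref{lem:nodes}, $\E[p\cdot v]-R(\theta)$ equals $H_\ell$ throughout the interval of layer $\ell$, and $\eta$ has integral $\zeta_\ell$ on it. Write $\mathsf N(g)=|g(S)|^2+\int|g|^2$. Integrating the second estimate in \eqref{eq:d}, we obtain
\begin{equation}\label{eq:basic}
\cJ(\tilde\bt)-\cJ(\bt)\le-\sum_\ell\zeta_\ell H_\ell+\E\Big[-\int\eta\,w\cdot d+C\,\mathsf N(d)\Big].
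\end{equation}

\paragraph{Proof of (a).}
The first estimate in \eqref{eq:d} and Gr\"onwall's inequality give $\sup|d|\le C\int|\eta|=C\sum_\ell|\zeta_\ell|$. Inserting this in \eqref{eq:basic} proves (a) for every sufficiently large $\Lambda$.

\paragraph{Proof of (b).}
Let $I_i$ be the interval of the $i$-th selected layer. Let $Z=(e,b,\chi)$ be the continuous function with values in $\R^n\times\R^n\times\R$ defined by $Z(0)=0$, $Z'=\xi_iz_i/\hb$ on $I_i$, and $Z'=0$ elsewhere. Then $\chi(S)=\sum_i\xi_i$. On $I_i$ we have
\[
\eta=\frac{\xi_i}{\hb}-\frac{\chi(S)}{(L+1)\hb},\qquad|v-v_i|+|w-w_i|\le C\hb .
\]
The second bound holds because the layer has length at most $\hb$, and $\hat u_i,\hat p_i$ are accurate to $1/L=\hb/T$. Define $q=|\xi_i|+|\chi(S)|$ on $I_i$, and $q=0$ elsewhere. Since $(L+1)\hb\ge T$,
\begin{equation}\label{eq:q}
|\eta v-e'|+|\eta w-b'|\le Cq .
\end{equation}
On $I_i$, the function $\chi$ is affine with increment $\xi_i$, so $\int_{I_i}\chi^2\ge\hb\,\xi_i^2/12$. Consequently,
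\[
\int q^2\le C\,\mathsf N(Z).
\]

Let $g=d-e$. By \eqref{eq:d} and \eqref{eq:q}, we have $g(0)=0$ and $|g'|\le K|g|+K|e|+Cq$. Gr\"onwall's inequality yields
\[
\sup|g|^2+\int|g'|^2\le C\,\mathsf N(Z),\qquad\text{and hence}\qquad\mathsf N(d)\le C\,\mathsf N(Z).
\]
An integration by parts gives
\[
\int\eta\,w\cdot d-\int b'\cdot e=\int(\eta w-b')\cdot d+b(S)\cdot g(S)-\int b\cdot g' .
\]
By the Cauchy--Schwarz inequality, each term on the right is at most $C\,\mathsf N(Z)$ in absolute value. For every sufficiently large $\Lambda$, \eqref{eq:basic} therefore implies
\begin{equation}\label{eq:almost}
\cJ(\tilde\bt)-\cJ(\bt)\le-\sum_\ell\zeta_\ell H_\ell-\E\int b'\cdot e+\Lambda\,\E\,\mathsf N(Z).
\end{equation}
We fix $\Lambda$ so that both (a) and \eqref{eq:almost} hold.

It remains to express the last two terms through $\xi$. Integrating over each $I_i$ gives
\begin{equation}\label{eq:area}
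\E\int b'\cdot e=\sum_i\xi_i\,\E\Big[w_i\cdot\Big(\sum_{j<i}\xi_jv_j+\frac{\xi_iv_i}2\Big)\Big]
=\frac12\sum_{i,j}\xi_i\xi_j\,\E\big[w_{\max(i,j)}\cdot v_{\min(i,j)}\big].
\end{equation}
Next, put $Z_i=\sum_{j\le i}\xi_jz_j$ and $\sigma_{L+2}=T$. By convexity, $\int_{I_i}|Z|^2\le\frac{\hb}2(|Z_{i-1}|^2+|Z_i|^2)$. The function $Z$ vanishes before $I_1$. After $I_i$, it stays equal to $Z_i$ until the next selected interval or until $S$, that is, for a time at most $\sigma_{i+1}-\sigma_i$. By the definition of $\beta_i$,
\begin{equation}\label{eq:norm}
\begin{aligned}
\Lambda\,\E\,\mathsf N(Z)&\le\Lambda\|Z_{L+1}\|^2+\Lambda\sum_{i=1}^{L+1}(\hb+\sigma_{i+1}-\sigma_i)\|Z_i\|^2\\
&=\sum_{i,j}\xi_i\xi_j\,(\beta_{\max(i,j)}-1)\,\langle z_i,z_j\rangle .
\end{aligned}
\end{equation}
By \eqref{eq:features} and \eqref{eq:Q}, the right-hand side of \eqref{eq:norm} minus that of \eqref{eq:area} equals $Q(\xi)$. Together with \eqref{eq:almost}, this proves (b). \qed

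\end{document}
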